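# Generic Failure of Null Control for a Parabolic-Elliptic System Actuated at the Holes of a Strongly Convex Planar Domain

Claude

*Autonomous unpublished manuscript*

**Abstract.** A parabolic equation coupled to an elliptic equation is considered, with one Neumann boundary input acting on the parabolic state. The reaction coefficient of the parabolic equation is a smooth function of position. The couplings are nonzero constants, and the elliptic equation has a constant positive decay coefficient. The domain is smooth and planar, its outer boundary has positive curvature, and the input acts on the boundary of its holes. Without coupling, the system is null controllable in any time. It is shown that with coupling, however weak, the reaction coefficients that produce an uncontrollable mode are dense in $C^\infty$. For a Baire generic coefficient, the system is approximately controllable and stabilizable at every rate, but it is not null controllable in any time. Along a sequence of rates, the costs of stabilization and of observer design generically exceed any function fixed in advance. If there is one hole, with positively curved boundary, then moving the input to the outer boundary generically restores null controllability in every time.

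## 1 Introduction

Parabolic-elliptic systems arise when one of two diffusing quantities relaxes much faster than the other. Chemotaxis and electrochemical cells are standard examples. The coupling can destabilize such a system, and often only one of the two quantities can be actuated or measured at the boundary. The basic question is whether this single input gives as much authority as it does for the heat equation. The heat equation is null controllable in any time, from any open piece of the boundary, for any bounded reaction coefficient [16].

On an interval, backstepping designs with two boundary inputs appear in [18]. Alalabi and Morris [2] obtained a stabilizing feedback with one input, and an observer with one measurement, for constant coefficients and under a restriction on the size of the coupling. They asked how far their conditions can be weakened. Nonlinear one-dimensional problems are treated in [13, 21]. In several dimensions, null controllability is known with distributed controls [6, 14].

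Eliminating the elliptic state gives a heat equation with a nonlocal term. For kernels with exponentially decaying Fourier coefficients, null controllability by a distributed control is equivalent to the Fattorini-Hautus test [15, 22]. General kernels are listed as open in the survey [9]. For pairs of parabolic equations, boundary null controllability in general domains has been proved under geometric conditions inherited from the wave equation, and these conditions have been expected to be removable [1]. The closest negative results concern parabolic pairs on an interval [3] or a rectangle [7], and a specially constructed potential in a system with first-order coupling [10].

This paper considers the system of [2] in the plane, with the same constant couplings but with a reaction coefficient $\rho(x)$. The outer boundary of the domain has positive curvature. The holes are smooth and otherwise arbitrary. The results are as follows.

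1. Suppose the input acts on the boundary of the holes, possibly on all of it. Then every $\rho$ can be perturbed arbitrarily little in $C^\infty$ so that an uncontrollable mode appears (Theorem 9).
2. For the same input and $\rho$ in a residual set, the Fattorini-Hautus test holds, but null controllability fails in every time. Every decay rate can be achieved, yet the cost exceeds any previously fixed function along a sequence of rates (Theorem 10). Observers with one measurement have the same defect (Theorem 13).
3. Suppose there is one hole, with positively curved boundary, and the input acts on the whole outer boundary. Then the test is equivalent to null controllability in every time (Theorem 11).

The position of the actuator therefore decides null controllability for a typical coefficient. This is so even though both equations have the Laplacian as principal part and the coupling is present everywhere, including at the actuator. No smallness condition on the coupling removes the obstruction. To our knowledge, this generic failure has not been observed before.

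The mechanism relies on the elliptic equation. At high frequency, the eigenvalue problem has slowly varying solutions as well as oscillating ones. A slow solution can cancel the trace of a wave on the actuated boundary. A much larger slow solution then allows a small change of $\rho$ to absorb that wave inside the domain. The errors left at the outer boundary are absorbed by a still larger whispering gallery mode, whose rays never reach the holes.

Section 2 describes the system and the spectral test. Section 3 constructs the uncontrollable modes. Section 4 treats null control and stabilization, and Section 5 treats observers. Section 6 lists open questions.

## 2 Well-posedness and a spectral test

Let $D\subset\mathbb R^2$ be a bounded convex domain whose boundary $\Sigma$ is smooth and has positive curvature. Let $K\subset D$ be a nonempty finite union of disjoint closed Jordan domains with smooth boundaries. Put $\Omega=D\setminus K$, and let $\Gamma$ be a nonempty open subset of $\partial\Omega=\Sigma\cup\partial K$. The system is

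$$w_t=\Delta w-\rho(x)w+\alpha v\quad\text{in }\Omega,\tag{1}$$

$$0=\Delta v-\gamma v+\beta w\quad\text{in }\Omega,\tag{2}$$

$$\partial_\nu w=\mathbf 1_\Gamma u,\qquad \partial_\nu v=0\quad\text{on }\partial\Omega.\tag{3}$$

Throughout, $\alpha,\beta,\gamma$ are real constants with
$$\gamma>0,\qquad \kappa:=\alpha\beta\ne0,$$
and $\rho$ belongs to the Fréchet space $X=C^\infty(\overline\Omega;\mathbb R)$. A subset of $X$ is *residual* if it contains a countable intersection of dense open sets. The norms of $L^2(\Omega)$ and $L^2(\Gamma)$ are written $\|\cdot\|$ and $\|\cdot\|_\Gamma$.

Let $E=\gamma-\Delta$, and let $G$ be its inverse under the Neumann condition. Then $v=\beta Gw$. The operator
$$L_\rho=-\Delta+\rho-\kappa G,\qquad \operatorname{dom}L_\rho=\{\varphi\in H^2(\Omega):\partial_\nu\varphi=0\},$$
is self-adjoint, is bounded below and has compact resolvent. Its eigenfunctions are smooth.

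For $w_0\in L^2(\Omega)$ and $u\in L^2(0,T;L^2(\Gamma))$, variational theory gives a unique solution $w\in C([0,T];L^2)\cap L^2(0,T;H^1)$, which depends continuously on the data. It satisfies
$$\frac{d}{dt}\langle w,\varphi\rangle=-\langle w,L_\rho\varphi\rangle+\langle u,\varphi\rangle_\Gamma,\qquad\varphi\in\operatorname{dom}L_\rho.\tag{4}$$

The system is *null controllable in time $T$* if every $w_0$ can be steered to $w(T)=0$. By (4), the input has no effect on an eigenfunction that vanishes on $\Gamma$. The Fattorini-Hautus test is the condition

**(FH)** No eigenfunction of $L_\rho$ vanishes identically on $\Gamma$.

For $\omega\geq 0$, define the margin in this test and the cost of stabilization at rate $\omega$ by
$$m_\rho(\omega)=\inf_{\varphi\in\operatorname{dom}L_\rho,\ \|\varphi\|=1}\big(\|(L_\rho-\omega)\varphi\|+\|\varphi\|_\Gamma\big),$$
$$\mathcal C_\rho(\omega)=\sup_{\|w_0\|=1}\ \inf_u\int_0^\infty e^{\omega t}\big(\|w(t)\|+\|u(t)\|_\Gamma\big)\,dt .$$
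The last infimum is over all locally square integrable inputs. A lower bound for $\mathcal C_\rho$ therefore applies to every feedback design, including nonlinear and dynamic ones.

**Lemma 1.** *For all $\omega\ge0$, $\mathcal C_\rho(\omega)\ge1/m_\rho(\omega)$. If the system is null controllable in time $T$, then $\mathcal C_\rho(\omega)\le Ce^{\omega T}$.*

**Proof.** Take $w_0=\varphi\in\operatorname{dom}L_\rho$ of norm one, and an input for which the cost integral $I$ is finite. The function $y=e^{\omega t}\langle w,\varphi\rangle$ is integrable and $y(0)=1$. Hence (4) gives
$$1\le\int_0^\infty|y'|\,dt\le I\,\big(\|(L_\rho-\omega)\varphi\|+\|\varphi\|_\Gamma\big).$$
For the second claim, the open mapping theorem provides null controls of norm at most $C\|w_0\|$. Extend them by zero after time $T$. $\square$

The next lemma is classical; see [12, 23].

**Lemma 2.** *If (FH) holds, the system is approximately controllable in every time. For each $\omega\ge0$, some bounded finite-rank feedback gives $\|w(t)\|\le C_\omega e^{-(\omega+1)t}\|w_0\|$. In particular $\mathcal C_\rho(\omega)<\infty$.*

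**Proof.** If $e^{-tL_\rho}f$ vanishes on $(0,T)\times\Gamma$, then by analyticity it vanishes on $\Gamma$ for all $t>0$. Each spectral component of $f$ then vanishes on $\Gamma$, so $f=0$. This is the dual form of approximate controllability.

By (FH), the modes with eigenvalue at most $\omega+2$ form a controllable finite-dimensional system. Place its poles to the left of $-\omega-2$. The remaining modes and their input then both decay faster than $e^{-(\omega+1)t}$. $\square$

The test is generically satisfied. The argument is of the type used in [24].

**Lemma 3.** *For each $\Gamma$, condition (FH) holds for a residual set of $\rho\in X$.*

**Proof.** First, an eigenfunction $\varphi$ cannot vanish on an open subset of $\Omega$. Indeed, $\psi=G\varphi$ would vanish there too, because $\kappa\ne0$. Since $|\Delta\varphi|+|\Delta\psi|\le C(|\varphi|+|\psi|)$, unique continuation [4] would give $\varphi=0$.

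Let $O_j$ be the open set of $\rho$ for which the $j$th eigenvalue $\lambda$ is simple and its eigenfunction $\varphi$ has nonzero trace on $\Gamma$. It suffices to show that $O_j$ meets every nonempty open set $\mathcal U\subset X$.

Choose $\rho\in\mathcal U$ at which the multiplicity of the $j$th eigenvalue is least. Suppose it has two orthonormal real eigenfunctions $\varphi,\varphi'$, and put $q=\varphi\varphi'$. Then $\langle q\varphi,\varphi'\rangle>0$, so the eigenvalue splits to first order along $\rho+tq$. This contradicts minimality, so $\lambda$ is simple.

Suppose now that $\mathcal U\cap O_j=\emptyset$. Differentiating along $\rho+tq$, for any $q\in X$, gives
$$(L_\rho-\lambda)\dot\varphi=(\dot\lambda-q)\varphi,\qquad \dot\varphi|_\Gamma=0.$$
Take $0\neq h\in C_c^\infty(\Gamma)$. Since $\langle h,\varphi\rangle_\Gamma=0$, the Fredholm alternative gives a smooth $z\perp\varphi$ with
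$$(-\Delta+\rho-\kappa G-\lambda)z=0,\qquad\partial_\nu z=h.$$
Green's formula for $\dot\varphi$ and $z$ yields $\int q\varphi z=0$ for every $q$. Thus $\varphi z=0$, and so $z=0$. This contradicts $h\ne0$. $\square$

## 3 Uncontrollable modes

Fix $\rho\in X$ and extend it smoothly to the plane. For large $k$, let
$$P=(\Delta+k^2-\rho)E+\kappa=k^2E+Q,\qquad Q=(\Delta-\rho)E+\kappa .$$
The aim is to find a real function $\psi\neq0$ and a small $q\in X$ such that
$$P\psi=qE\psi\ \text{ in }\Omega,\qquad\partial_\nu\psi=\partial_\nu E\psi=0\ \text{ on }\partial\Omega,\qquad E\psi=0\ \text{ on }\partial K.\tag{5}$$
Then $\varphi=E\psi$ satisfies $L_{\rho+q}\varphi=k^2\varphi$ and vanishes on $\partial K$.

The functions in this section depend on $k$, which tends to infinity along a sequence. Write $f\in S^a$ on a set if
$$|\partial^\sigma f|\le C_\sigma k^{a+|\sigma|}$$
there, for every multi-index $\sigma$. The set is $\overline\Omega$ unless another is named. Call $f$ *negligible* if it lies in every $S^a$. The following rules are immediate.

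- $S^aS^b\subset S^{a+b}$, $\ ES^a\subset S^{a+2}$ and $PS^a\subset S^{a+4}$.
- If $f\in S^a$ and $|f|\ge ck^a$ on a set, then $1/f\in S^{-a}$ on that set.
- A negligible function stays negligible after division by any $f\in S^a$ whose modulus is bounded below by a power of $k$.

Formal series are summed by truncating them at an order that tends to infinity sufficiently slowly with $k$. Formal identities then hold up to negligible errors. Coefficients with a negative index are zero.

### 3.1 Approximate solutions

The first solution is a whispering gallery mode. The scalar construction is classical [5]. Here a second, thinner boundary layer is needed for the elliptic state.

**Lemma 4.** *There are a sequence $k\to\infty$ and real functions $\psi_0\in S^{-2}$, supported in any prescribed neighbourhood of $\Sigma$, with the following properties. The function $P\psi_0$ is negligible, and so are $\partial_\nu\psi_0$ and $\partial_\nu E\psi_0$ on $\Sigma$. Moreover,*
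$$|E\psi_0|+k^{-1}|\nabla E\psi_0|\ge c>0\qquad\text{where }\operatorname{dist}(x,\Sigma)\le3/k.\tag{6}$$

**Proof.** Let $s$ be arclength on $\Sigma$, let $\mu(s)>0$ be the curvature, let $n$ be the distance to $\Sigma$, and put $J=1-\mu n$.

Let $\lambda_*(s)$ be the lowest Neumann eigenvalue of $-\partial_y^2+2\mu(s)y$ on $y>0$. Its normalized positive eigenfunction $a_0(s,y)$ is a rescaled Airy function, and $a_0(s,0)>0$. Let $\lambda_0$ be the mean of $\lambda_*$, and let $\theta(s)$ be a periodic solution of $2\theta'=\lambda_0-\lambda_*$.

Take $\varepsilon\to0$ with $\varepsilon^{-3}\in(2\pi/|\Sigma|)\mathbb N$, and put $\vartheta=s/\varepsilon^3+\theta(s)/\varepsilon$. Then $e^{i\vartheta}$ is single valued, and
$$\mathcal D:=-\varepsilon^6e^{-i\vartheta}\Delta e^{i\vartheta}=-\varepsilon^6\partial_n^2+\varepsilon^6\frac{\mu}{J}\partial_n+\Big(\frac1J\big(1+\varepsilon^2\theta'-i\varepsilon^3\partial_s\big)\Big)^2 .$$
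In the variables $y=n/\varepsilon^2$ and $z=n/\varepsilon^3$, respectively, this has the formal expansions
$$\mathcal D=1+\varepsilon^2(\mathcal A+\lambda_0)-2i\varepsilon^3\partial_s+O(\varepsilon^4),\qquad\mathcal D=1-\partial_z^2+O(\varepsilon^2),$$
where $\mathcal A=-\partial_y^2+2\mu y-\lambda_*$. All coefficients are polynomial in $y$ or $z$.

We solve $E\psi=\varphi$ and $(-\Delta+\rho-\lambda)\varphi=\kappa\psi$ in the form
$$\varphi=e^{i\vartheta}(a+\tilde a),\qquad\psi=\varepsilon^6e^{i\vartheta}(b+\tilde b),\qquad\varepsilon^6\lambda=1+\sum_{j\ge0}\varepsilon^{j+2}\lambda_j,\quad\lambda_1=0.$$
Here $a,b,\tilde a,\tilde b$ are power series in $\varepsilon$, with coefficients smooth and periodic in $s$. The coefficients $a_j,b_j$ are Schwartz functions of $y\ge0$. The coefficients $\tilde a_j,\tilde b_j$ lie in the space $\mathcal P$ of polynomials in $z$ multiplied by $e^{-z}$. We require
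$$(\mathcal D+\varepsilon^6\gamma)b=a,\qquad(\mathcal D+\varepsilon^6\rho-\varepsilon^6\lambda)a=\kappa\varepsilon^{12}b,$$
the same equations for $(\tilde a,\tilde b)$, and the Neumann conditions for $\varphi$ and $\psi$. Order by order, these read
$$b_j=a_j+\cdots,\qquad-\partial_z^2\tilde a_j=\kappa\tilde b_{j-12}+\cdots,\tag{7}$$
$$(1-\partial_z^2)\tilde b_j=\tilde a_j+\cdots,\qquad\partial_z\tilde b_j(s,0)=-\partial_yb_{j-1}(s,0),\tag{8}$$
and, for $j\ge1$,
$$\mathcal Aa_j=2i\partial_sa_{j-1}+\lambda_ja_0+\kappa b_{j-10}+\cdots,\qquad\partial_ya_j(s,0)=-\partial_z\tilde a_{j+1}(s,0).\tag{9}$$
In each equation, the dots involve only the $\lambda_l$ with $l<j$ and the coefficients of index at most $j-2$ of the series on the left.

On $\mathcal P$, the operator $\partial_z^2$ is bijective, and $1-\partial_z^2$ is surjective with kernel spanned by $e^{-z}$. Thus (7) and (8) determine $b,\tilde a,\tilde b$ uniquely from $a$ and $\lambda$. In particular, $b_{j-10}$ and $\tilde a_{j+1}$ depend only on $a_0,\dots,a_{j-10}$ and $\lambda_0,\dots,\lambda_{j-1}$.

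The problem $\mathcal Aa_j=f$, $\partial_ya_j(s,0)=g$ has a Schwartz solution exactly when
$$\int_0^\infty fa_0\,dy=g\,a_0(s,0).$$
The solution can be taken smooth in $s$, since rescaling $y$ reduces $\mathcal A$ to a multiple of a fixed operator. For $j=1$ the condition holds because $a_0$ is real and normalized.

For $j\ge2$, we are still free to add $p(s)a_0$ to $a_{j-1}$. The condition becomes $2ip'+\lambda_j=r(s)$, where $r$ is a known periodic function. Take $\lambda_j$ to be the mean of $r$ and solve for a periodic $p$. This completes the induction.

Sum the series and multiply by a fixed cutoff equal to one near $\Sigma$. All errors are negligible. Green's formula and $\|\varphi\|^2\ge c\varepsilon^2$ show that $\operatorname{Im}\lambda$ is negligible. Put $k=(\operatorname{Re}\lambda)^{1/2}\sim\varepsilon^{-3}$ and $\psi_0=\operatorname{Re}\psi$.

For $n\le3/k$, both $\varphi$ and $(ik)^{-1}\partial_s\varphi$ equal $e^{i\vartheta}(a_0(s,0)+O(\varepsilon))$. This gives (6). $\square$

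From now on, $k$ runs through this sequence. The second solution varies slowly, and its parabolic component has no zeros.

**Lemma 5.** *There is a real $\Psi_+$ such that $P\Psi_+$ is negligible and, in every $C^j(\overline\Omega)$,*
$$\Psi_+=O(k^2),\qquad E\Psi_+=e^{\sqrt\gamma x_1}+O(k^{-2}).$$

**Proof.** Put $h_0=e^{\sqrt\gamma x_1}$ and $h_{j+1}=-GQh_j$. Then $Eh_0=0$ and $Eh_1=-\kappa h_0$. Take $\Psi_+\sim-\kappa^{-1}k^2\sum_jk^{-2j}h_j$. $\square$

The third solution satisfies all three boundary conditions on the holes. Let $d=\operatorname{dist}(x,K)$. Fix $\delta>0$ so that normal coordinates $(s,d)$, with $s\in\partial K$, are valid on the collar
$$U=\{x\in\overline\Omega:d\le6\delta\},$$
and so that $U$ does not meet $\Sigma$.

Cover each component of $\partial K$ by the interiors of two proper closed arcs $I_l$. To the first arc attach the set $W_l=I_l\times[2\delta,3\delta]$, and to the second the set $W_l=I_l\times[4\delta,5\delta]$. Call these sets *walls*, and let $W$ be their union. Every normal ray from $\partial K$ crosses a wall, but the walls do not separate the plane.

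**Lemma 6.** *There are real functions $H$ on $U$ and $Y$ on $\overline\Omega$ with the following properties.*

1. *$H$ is bounded in every $C^j(U)$, and $PH$ is negligible.*
2. *$Y\in S^{-2}$ is supported in $\{d\le5\delta\}$. Up to a negligible function, $PY$ equals a function $e_W\in S^2$ supported in $W$.*
3. *For $\Psi=k^2H+Y$, the traces of $\partial_\nu\Psi$, $E\Psi$ and $\partial_\nu E\Psi$ on $\partial K$ are negligible.*
4. *There is a smooth $F(s)>0$, independent of $k$, such that $E\Psi-F(s)(1-\cos kd)\in S^{-1}$ on $\{d\le3/k\}$.*

**Proof.** First consider $k^2H+k^{-2}\operatorname{Re}(e^{ikd}B)$ on $U$, with $H\sim\sum k^{-j}H_j$ and $B\sim\sum k^{-j}B_j$. Let $\mathcal T=2\partial_d+\Delta d$. Then
$$k^{-2}E(e^{ikd}B)=e^{ikd}A,\qquad A=B-ik^{-1}\mathcal TB+k^{-2}EB.$$
The formal equations $PH=0$ and $P(e^{ikd}B)=0$ become
$$EH_j=-QH_{j-2},\tag{10}$$
$$i\mathcal TA_j=(\rho-\Delta)A_{j-1}-\kappa B_{j-3},\qquad B_j=A_j+i\mathcal TB_{j-1}-EB_{j-2}.\tag{11}$$
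By (10), $k^2EH\sim\sum k^{-j}F_j$ with $F_j=-QH_j$. The three conditions at $d=0$ are therefore
$$\partial_dH_j=\operatorname{Im}B_{j-3}-\operatorname{Re}\partial_dB_{j-4},\tag{12}$$
$$A_j=-F_j+i\big(\partial_dF_{j-1}+\operatorname{Re}\partial_dA_{j-1}\big).\tag{13}$$

At $d=6\delta$, prescribe $H_0=-1/\kappa$ and $H_j=0$ for $j\ge1$. At step $j$, the elliptic problem (10), (12) determines $H_j$. The transport problem (11), (13) then determines $A_j$ and $B_j$.

The function $F_0=-\kappa H_0$ solves $EF_0=0$. It has zero normal derivative on $\partial K$ and equals one at $d=6\delta$. By the maximum principle and Hopf's lemma, it is positive on $U$. Since $A_0=-F_0$ on $\partial K$, properties 1, 3 and 4 hold with $F=F_0|_{\partial K}$.

It remains to cut off the wave. Take a partition of unity $\theta_l(s)$ subordinate to the arcs $I_l$. Let $B^l$ be the sum of the series that solves (11) with boundary values $\theta_lA_j|_{\partial K}$. It is supported in $\{s\in I_l\}$, and $\sum_lB^l=B$.

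Let $\eta_l(d)$ be a smooth function that passes from one to zero across the thickness of $W_l$. Then
$$Y=k^{-2}\sum_l\eta_l\operatorname{Re}(e^{ikd}B^l)$$
has property 2. Nothing has changed for $d<2\delta$. $\square$

Slow solutions near the holes and near the walls must now be joined, at a cost that is polynomial in $k$. The tools are Runge's theorem and the weighted $\bar\partial$ estimate of Carleman and Hörmander [17], with a parameter of size $\log k$.

**Lemma 7.** *Let $Z_0\subset D$ and $Z_1\subset\Omega$ be disjoint compact sets, with $\mathbb R^2\setminus Z_0$ connected. Let $g$ be real and supported in $Z_1$. Suppose that $\|g\|_{C^j}=O(k^a)$ for all $j$, with $a$ independent of $j$. Then for every $M>0$ there are a number $b$ and a real $R\in S^b$ such that $PR-g$ is negligible and $R\in S^{-M}$ on $Z_0\cap\overline\Omega$.*

**Proof.** By Runge's theorem and compactness, there are finitely many holomorphic polynomials $p_l$ with $|p_l|<1/2$ on $Z_0$ and $\max_l|p_l|>2$ on $Z_1$. For a large integer $r$ and a small $\sigma>0$, the function
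$$\Phi=\sum_l|p_l|^{2r}+\sigma|x|^2-2$$
satisfies $\Phi\le-1$ on $Z_0$, $\Phi\ge1$ on $Z_1$, and $\Delta\Phi\ge4\sigma$ everywhere.

The commutator of the adjoint of $\bar\partial-\tau(\bar\partial\Phi)$ with this operator is $\tau\Delta\Phi/2$. Hence
$$\|e^{\tau\Phi}\bar\partial f\|_{L^2}^2\ge2\sigma\tau\|e^{\tau\Phi}f\|_{L^2}^2,\qquad f\in C_c^\infty(\mathbb R^2).$$
By conjugation the same holds for $\partial$. Since $\Delta=4\partial\bar\partial$, we obtain $\|e^{\tau\Phi}Ef\|_{L^2}\ge\|e^{\tau\Phi}f\|_{L^2}$ for large $\tau$.

By duality, on any disc the equation $Eh=f$ has a solution with
$$\|e^{-\tau\Phi}h\|_{L^2}\le\|e^{-\tau\Phi}f\|_{L^2},$$
and $h$ can be taken real if $f$ is real. Interior elliptic estimates give the corresponding bounds for all derivatives on smaller discs, with the loss of powers of $\tau$.

Take $\tau=(\max(a,M)+1)\log k$. Then $e^{-\tau\Phi}g$ is bounded in every $C^j$. On a decreasing sequence of discs containing $\overline D$, solve
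$$ER_0=g,\qquad ER_{j+1}=-QR_j.$$
Each derivative of each $e^{-\tau\Phi}R_j$ is bounded on $\overline D$ by a power of $\log k$. Moreover,
$$P\sum_{j<J}k^{-2j-2}R_j=g+k^{-2J}QR_{J-1}.$$
The weight $e^{\tau\Phi}$ is bounded by a fixed power of $k$ on $\overline D$, and by $k^{-M-1}$ on $Z_0$. Let $R$ be the displayed sum, with $J\to\infty$ sufficiently slowly. $\square$

### 3.2 Exact solutions

The sum of these solutions has zeros, and they must be quantitatively nondegenerate. We use a special case of Yomdin's form of Sard's theorem [26], and include a proof.

**Lemma 8.** *Let $f$ be real with $\|f\|_{C^3(\overline\Omega)}\le1$, and let $0<\sigma<1$. The set of $t\in\mathbb R$ such that $|f+t|+|\nabla f|\le\sigma$ at some point of $\overline\Omega$ has measure at most $C_\Omega\sigma^{1/9}$.*

**Proof.** Extend $f$ to the plane with comparable norm. Cover $\overline\Omega$ by a grid of squares of side $r=\sigma^{1/3}$. In each square that has a point with $|\nabla f|\le\sigma$, choose one such point $x_0$. The exceptional values of $t$ arising from that square lie in an interval of length
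$$C\big(r^3+|D^2f(x_0)|r^2\big).$$
The squares in which all second derivatives at $x_0$ have modulus at most $r^{1/3}$ contribute at most $Cr^{1/3}$ in total.

Now fix $i,j$ and count the squares with $|\partial_i\partial_jf(x_0)|>r^{1/3}$. Suppose two of them lie in the same row in the direction $x_i$, and their chosen points are a distance $\ell\le cr^{1/3}$ apart in that direction. Taylor's formula for $\partial_jf$ gives
$$2\sigma\ge r^{1/3}\ell-Cr-C\ell^2.$$
For small $c$, this forces $\ell\le Cr^{2/3}$. A row thus contains at most $Cr^{-1/3}$ such squares in each segment of length $cr^{1/3}$, and at most $Cr^{-2/3}$ in all. There are $O(r^{-1})$ rows, and each square contributes at most $Cr^2$. The total is again $Cr^{1/3}$. $\square$

Defining a potential as a residual divided by a dominant solution is a familiar device in counterexamples [10, 20]. Here the potential has to be real, so the residual must also be made to vanish on the nodal set.

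**Theorem 9.** *For every $\rho\in X$ and every integer $N\geq0$, there are a sequence $k\to\infty$ and functions $q_k\in X$ with $\|q_k\|_{C^N}=O(1/k)$ such that $L_{\rho+q_k}$ has an eigenfunction with eigenvalue $k^2$ that vanishes on all of $\partial K$.*

**Proof.** Put $M=N+3$.

*Step 1: assembly.* The set $Z_0=\{x\in\mathbb R^2:d\le\delta\}\cup W$ is a finite union of disjoint closed Jordan domains. Its complement is therefore connected.

Choose a cutoff $\chi_0$ equal to one near $\{d\le\delta\}$ and supported in $\{d<2\delta\}$. Choose $\chi_1$ equal to one near $W$ and supported in $\{\delta<d<6\delta\}$. The function
$$g=-k^2[P,\chi_0]H-k^M[P,\chi_1]\Psi_+$$
is supported in a fixed compact subset of $\Omega\setminus Z_0$, and is $O(k^{M+4})$ in every $C^j$. Lemma 7 gives $R\in S^b$ such that $PR-g$ is negligible and $R\in S^{-M-4}$ on $Z_0\cap\overline\Omega$. We may assume $b\ge M+2$. Put $a=b+M+4$.

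Let $\zeta_0$ be smooth, equal to zero on $[0,1]$ and to one on $[2,\infty)$. Put $\zeta=\zeta_0(k\operatorname{dist}(x,\partial\Omega))$. Take $\psi_0$ from Lemma 4, supported outside $U$. For $0\le t\le k^{-M-6}$, define
$$\psi=k^a\psi_0+k^2\chi_0H+Y+k^M\chi_1\Psi_++\zeta(R+t\Psi_+)+\psi_c .$$

The last term is a negligible boundary correction. Let $n$ denote the distance to $\partial\Omega$. Near the boundary, $\psi_c=\sum_{j=1}^7c_j(s)n^j$, and it is cut off at a fixed distance. The $c_j$ are chosen in order.

- $c_1$ cancels $\partial_\nu\psi$ on $\partial\Omega$.
- $c_2$ cancels $E\psi$ on $\partial K$, and is zero on $\Sigma$.
- $c_3$ cancels $\partial_\nu E\psi$ on $\partial\Omega$.
- For $4\le j\le7$, $c_j$ cancels $\partial_n^{j-4}P\psi$ on $\partial\Omega$.

The leading normal terms of $E$ and $P$ are $-\partial_n^2$ and $-\partial_n^4$. Each choice is therefore possible and preserves the earlier ones. The $c_j$ are negligible by Lemmas 4 and 6. They do not depend on $t$, because $\zeta=0$ near $\partial\Omega$.

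Now $\psi$ satisfies the boundary conditions in (5) exactly. Uniformly in $t$,
$$P\psi=e_W+e_K+e_\Sigma+e_\infty.\tag{14}$$
Here $e_K\in S^{-M}$ and $e_\Sigma\in S^{a-M}$ are the parts of $[P,\zeta](R+t\Psi_+)$ near $\partial K$ and near $\Sigma$. They are supported where $1\le kn\le2$. The remainder $e_\infty$ is negligible and vanishes to fourth order on $\partial\Omega$.

*Step 2: lower bounds.* Put $\varphi=E\psi\in S^a$. On the walls, the term $k^M\Psi_+$ dominates, so
$$\varphi\in S^M,\qquad\varphi\ge ck^M\qquad\text{on }W.\tag{15}$$
Near $\Sigma$, the term $k^a\psi_0$ dominates, and (6) gives
$$|\varphi|+k^{-1}|\nabla\varphi|\ge ck^a\qquad\text{where }\operatorname{dist}(x,\Sigma)\le3/k.\tag{16}$$
For $d\le3/k$, the difference $\varphi-F(s)(1-\cos kd)$ lies in $S^{-1}$ and vanishes to second order on $\partial K$. The function $(1-\cos r)/r^2$ is smooth and positive on $[0,3]$. Taylor's formula therefore gives
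$$\varphi=(kd)^2\varphi_1,\qquad\varphi_1\in S^0,\qquad\varphi_1\ge c\qquad\text{on }\{d\le3/k\}.\tag{17}$$

The rest of the domain is handled by the choice of $t$. The function
$$f=\frac{\varphi-tE(\zeta\Psi_+)}{E\Psi_+}\in S^a$$
does not depend on $t$, and $\varphi=(f+t)E\Psi_+$ for $n\ge2/k$. Apply Lemma 8 to $f/(Ck^{a+3})$ with $\sigma=k^{-9(a+M+10)}$. After rescaling, the excluded values of $t$ have measure $O(k^{-M-7})$. For large $k$ we can thus fix $t\in[0,k^{-M-6}]$ with $|f+t|+|\nabla f|\ge\sigma$ on $\overline\Omega$. Together with (16) and (17), this shows that
$$\Theta:=|\nabla\varphi|^4+k^4\varphi^4\ge c\sigma^4\qquad\text{on }\{d\ge1/k\}.\tag{18}$$

*Step 3: removing the residual.* Put $\zeta_K=\zeta_0(kd)$, and define
$$\xi=\frac{e_\Sigma+\zeta_Ke_\infty}{24\,\Theta},\qquad\tilde\psi=\psi+\xi\varphi^4,$$
with $\xi=0$ for $d\le1/k$. By (18), the contribution of $e_\infty$ to $\xi$ is negligible. By (16), $\Theta\ge ck^{4a+4}$ on the support of $e_\Sigma$. Hence $\xi\in S^{-3a-M-4}$.

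The function $\xi$ vanishes near $\partial K$ and vanishes to fourth order on $\Sigma$. So $\tilde\psi$ still satisfies the boundary conditions in (5).

The operator $P$ is $-\Delta^2$ plus terms of order at most two. In the Leibniz expansion of $P(\xi\varphi^4)$, every term has an undifferentiated factor $\varphi$, except when each of the four factors receives exactly one derivative. It follows that
$$E(\xi\varphi^4)=\varphi V_1,\qquad P(\xi\varphi^4)=-24\xi|\nabla\varphi|^4+\varphi V_2,$$
where $V_1\in S^{-M-2}$ and $V_2\in S^{-M}$. Combining this with (14) gives
$$E\tilde\psi=\varphi(1+V_1),$$
$$P\tilde\psi=e_W+e_K+(1-\zeta_K)e_\infty+\varphi\,(V_2+24k^4\xi\varphi^3).$$

The first three terms are smoothly divisible by $\varphi$. By (15), $e_W/\varphi\in S^{2-M}$. By (17), $e_K/\varphi\in S^{-M}$. Since $e_\infty/d^2$ is smooth and negligible near $\partial K$, (17) also shows that $(1-\zeta_K)e_\infty/\varphi$ is smooth and negligible. Each quotient is extended by zero outside the support of its numerator. Therefore
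$$q_k=\frac1{1+V_1}\left(\frac{e_W+e_K+(1-\zeta_K)e_\infty}{\varphi}+V_2+24k^4\xi\varphi^3\right)$$
is real and smooth on $\overline\Omega$, and it belongs to $S^{2-M}=S^{-N-1}$. The pair $(\tilde\psi,q_k)$ solves (5), and $E\tilde\psi\ne0$ by (15). $\square$

Subtracting a constant from the reaction coefficient only shifts the spectrum. With the coefficient $\rho+q_k-k^2-1$, the constructed mode grows like $e^t$, and no input on $\partial K$ stabilizes the system.

## 4 Null control and stabilization

### 4.1 The input acts on the holes

**Theorem 10.** *Let $\Gamma$ be any nonempty open subset of $\partial K$, and let $\mathcal F:[0,\infty)\to(0,\infty)$ be any function. There is a residual set of $\rho\in X$ for which the system (1)–(3) has all of the following properties.*

1. *It is approximately controllable in every time, and it is exponentially stabilizable at every rate by finite-rank feedback.*
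2. *It is not null controllable in any time.*
3. *Its cost of stabilization is finite at every rate, but*
$$\limsup_{\omega\to\infty}\frac{\mathcal C_\rho(\omega)}{\mathcal F(\omega)}=\infty .$$

**Proof.** For integers $j\ge1$, let
$$\mathcal V_j=\Big\{\rho\in X:\ m_\rho(\omega)<\frac1{j\,(\mathcal F(\omega)+e^{\omega^2})}\ \text{ for some }\omega>j\Big\}.\tag{19}$$
This set is open, because $|m_\rho(\omega)-m_{\rho'}(\omega)|\le\|\rho-\rho'\|_\infty$. It is dense by Theorem 9, because $m_{\rho+q_k}(k^2)=0$ and the $C^N$ balls form a base for the topology of $X$.

Intersect all the $\mathcal V_j$ with the residual set of Lemma 3. For $\rho$ in this intersection, Lemma 2 gives property 1 and the finiteness of the cost. Lemma 1 gives rates $\omega_j>j$ with
$$\mathcal C_\rho(\omega_j)\ge j\big(\mathcal F(\omega_j)+e^{\omega_j^2}\big).$$
This proves property 3. It also excludes every bound of the form $Ce^{\omega T}$, so property 2 follows from Lemma 1. $\square$

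The same coefficients give counterexamples in every higher dimension. On $\Omega\times(0,1)^r$, with input on $\Gamma\times(0,1)^r$, averaging over the extra variables would turn a null control into a null control for the planar system.

### 4.2 The input acts on the outer boundary

Suppose that $K$ is a single convex hole whose boundary has positive curvature. The exterior of $K$ is then nontrapping. We use the classical estimate for the outgoing Neumann resolvent [19, 25] in the following form. For $k\ge1$ and $f\in L^2(\Omega)$, there is $z\in H^2(\Omega)$ with
$$(\Delta+k^2)z=f,\qquad\partial_\nu z=0\ \text{on }\partial K,\qquad k\|z\|+k^{-1}\|z\|_{H^2(\Omega)}\le C\|f\|.\tag{20}$$
The proof below combines (20) with the resolvent argument of [8] and the transmutation method of [11].

**Theorem 11.** *Let $K$ be a single convex hole with positively curved boundary, let $\Gamma=\Sigma$, and let $\rho\in X$. Then (1)–(3) is null controllable in every time if and only if (FH) holds.*

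**Proof.** Necessity follows from (4). For sufficiency, add a constant to $\rho$ so that $L=L_\rho\ge1$. This affects neither property.

We first show that
$$(1+|k|)\|f\|\le C\big(\|(L-k^2)f\|+(1+k^2)\|f\|_\Sigma\big),\qquad k\in\mathbb R,\ f\in\operatorname{dom}L.\tag{21}$$
For $k\geq1$, apply (20) to $\bar f$. Green's formula gives
$$\|f\|^2=\int_\Omega z\,(\Delta+k^2)f+\int_\Sigma f\,\partial_\nu z.$$
Hence $k\|f\|\le C(\|(\Delta+k^2)f\|+k^2\|f\|_\Sigma)$. The bounded operator $\rho-\kappa G$ is absorbed for large $|k|$. For bounded $k$, (21) holds because $m_\rho$ is continuous, and is positive by (FH) and compactness of the resolvent.

Let $f_1$ be a finite sum of eigenfunctions, and put $y(s)=\cos(s\sqrt L)f_1$. Fix a real $0\neq\chi_1\in C_c^\infty(-1,1)$ and put $\chi(s)=\chi_1(s/S)$. Apply (21) to the Fourier transform of $\chi y$. Plancherel's theorem gives
$$\|(\chi y)'\|_{L^2(\mathbb R\times\Omega)}\le C\|2\chi'y'+\chi''y\|_{L^2(\mathbb R\times\Omega)}+C\|\chi y\|_{H^2(\mathbb R;L^2(\Sigma))}.$$
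Since $L\ge1$, the Riemann-Lebesgue lemma shows that the squared norm of $\chi y'$ is at least $cS\|\sqrt Lf_1\|^2$ for large $S$. The interior terms containing $\chi'$ or $\chi''$ have squared norm at most $CS^{-1}\|\sqrt Lf_1\|^2$. Fixing $S$ large yields
$$\|f_1\|\le C\|y\|_{H^2(-S,S;L^2(\Sigma))}.\tag{22}$$

Given $T>0$, take $g\ge0$ of Gevrey class $3/2$, compactly supported in $(0,T)$, with integral one. The series
$$\mathcal K(t,s)=\sum_{j\ge0}(-1)^jg^{(j)}(t)\frac{s^{2j}}{(2j)!}$$
converges locally uniformly, together with its derivatives in $s$. For a finite sum $f$ of eigenfunctions, put $f_1=\int_0^Tg(t)e^{-tL}f\,dt$. Then $\|f_1\|\ge\|e^{-TL}f\|$, and integration by parts gives
$$y(s)=\int_0^T\mathcal K(t,s)e^{-tL}f\,dt.$$
Thus (22) implies
$$\|e^{-TL}f\|^2\le C\int_0^T\|e^{-tL}f\|_\Sigma^2\,dt.$$
By density, this holds for all $f\in L^2(\Omega)$. It is the dual form of null controllability. $\square$

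Combining Lemma 3 with Theorems 10 and 11 gives the dependence on the actuator.

**Corollary 12.** *Let $K$ be a single convex hole with positively curved boundary. For a residual set of $\rho\in X$, the system is null controllable from $\Sigma$ in every time, and from $\partial K$ in no time.*

## 5 Observer design

Return to arbitrary holes, and suppose that only $w|_\Gamma$ is measured. The natural extension of the one-measurement observer in [2] is
$$\hat w_t=\Delta\hat w-\rho\hat w+\alpha\hat v+\eta_1\big[(w-\hat w)|_\Gamma\big],\qquad0=\Delta\hat v-\gamma\hat v+\beta\hat w,$$
$$\partial_\nu\hat w=\mathbf 1_\Gamma\Big(u+\eta_2\big[(w-\hat w)|_\Gamma\big]\Big),\qquad\partial_\nu\hat v=0.$$
The gains are bounded operators $\eta_1:L^2(\Gamma)\to L^2(\Omega)$ and $\eta_2:L^2(\Gamma)\to L^2(\Gamma)$.

Let $\mathcal O_\rho(\omega)$ be the infimum of the numbers $M\ge1$ for which some gains of norm at most $M$ make every error $e=w-\hat w$ satisfy
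$$\|e(t)\|\le Me^{-(\omega+1)t}\|e(0)\|.\tag{23}$$

**Theorem 13.** *Let $\Gamma\subset\partial K$ and $\mathcal F$ be as in Theorem 10. For a residual set of $\rho\in X$, the number $\mathcal O_\rho(\omega)$ is finite for every $\omega\geq0$, but*
$$\limsup_{\omega\to\infty}\frac{\mathcal O_\rho(\omega)}{\mathcal F(\omega)}=\infty .$$

**Proof.** Under (FH), take $\eta_2=0$ and let $-\eta_1$ be the adjoint of the feedback in Lemma 2. This shows that $\mathcal O_\rho(\omega)$ is finite.

For the lower bound, note that the error equation is associated with the form
$$\mathfrak a(e,z)=\langle\nabla e,\nabla z\rangle+\langle(\rho-\kappa G)e,z\rangle+\langle\eta_1[e|_\Gamma],z\rangle+\langle\eta_2[e|_\Gamma],z\rangle_\Gamma$$
on $H^1(\Omega)$. By (23), the resolvent at $\omega$ of the associated operator has norm at most $M$. The same holds for its adjoint. So for $\varphi\in\operatorname{dom}L_\rho$ of norm one, there is $z\in H^1(\Omega)$ with $\|z\|\le M$ and
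$$\mathfrak a(e,z)-\omega\langle e,z\rangle=\langle e,\varphi\rangle\qquad\text{for all }e\in H^1(\Omega).$$

Taking $e=z$ and using $\|z\|_\Gamma^2\le C\|z\|\|z\|_{H^1}$ gives $\|z\|_{H^1}\le C(1+\omega)M^2$. Taking $e=\varphi$ then gives
$$1\le C(1+\omega)M^3\big(\|(L_\rho-\omega)\varphi\|+\|\varphi\|_\Gamma\big).$$
Hence $C(1+\omega)\mathcal O_\rho(\omega)^3\ge1/m_\rho(\omega)$, with $C$ independent of $\omega$. The result follows from Lemma 3 and the sets (19), with $(1+\omega)\mathcal F^3$ in place of $\mathcal F$. $\square$

## 6 Conclusion

In a planar domain with positively curved outer boundary, one input on the holes gives a parabolic-elliptic system less authority than it gives the heat equation. For a Baire generic smooth reaction coefficient, each mode can be controlled and each decay rate can be achieved. Nevertheless, null control is impossible in every time, and a prescribed bound on the cost of stabilization or estimation fails along a sequence of rates. This holds for every nonzero constant coupling. With a single positively curved hole, the outer boundary generically gives null controllability in every time.

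Several questions remain. Genericity is meant here in the sense of Baire, and no claim is made about almost every coefficient with respect to a measure. The perturbations use smooth cutoffs, so the negative results do not cover analytic or constant coefficients. It is also natural to ask whether a stable periodic ray that avoids the actuator can replace the whispering gallery mode. That would extend the obstruction to simply connected domains.
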